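\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\nm}[1]{\Vert#1\Vert}
\newcommand{\cum}[1]{[\![#1]\!]}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Implicit Regularizer of the Hybrid Variance-Reduced Algorithm Is a Log-Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
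\maketitle

\begin{abstract}
This note asks where the \textit{hybrid variance-reduced gradient method} of \cite{LNT} goes once it is on a manifold of minimizers.
With step-size $\eta$ and weight $\beta=\Oc(\eta)$, the iterates drift along the manifold on the time scale $1/(\eta\beta)$, which is the horizon prescribed in \cite{LNT}.
We identify the flow that they follow.
Under label noise it is the gradient flow of $\log\det(\nabla^2f+\frac{\beta}{\eta}I)$, whereas SGD follows the gradient flow of $\tr\nabla^2f$.
The error along the manifold is $\Oc(\eta/\sqrt\beta)$, uniformly down to the scale $\beta\asymp\eta^2$ of optimal oracle complexity.
At that scale, for an affine manifold, the exact limit is a diffusion whose variance is proportional to $\eta^2/\beta$.
As an application, in quadratically parametrized regression with a generic design, every sparse solution is locally attracting, including those that the $\ell_1$ bias of SGD misses.
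\end{abstract}

\section{Problem Statement and Standing Assumptions}\label{sec:intro}
We study the stochastic and possibly nonconvex problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\Big\{f(x):=\E_\xi[f_\xi(x)]\Big\},
\end{equation}
which is the problem of \cite{LNT} with $\psi=0$.
For an $L$-average smooth objective with bounded variance, $\eta<\frac1{2L}$, $\beta\ge\frac{2L^2\eta^2}{1-L\eta}$, and an accurate initial estimator, \cite[Theorem~2.1]{LNT} bounds the mean squared gradient over $T$ iterations by $\Oc(\frac1{\eta T}+\beta)$.
The tuning chosen there satisfies $\beta=4L^2\eta^2$ and $\eta\beta(T+1)=\frac1{2L}$.
Such bounds, including recent ones like \cite{Jiang}, do not distinguish between minimizers.
We ask: \textit{if the minimizers form a continuum, which of them does the method move toward during such a run, and what role does the ratio $\eta^2/\beta$ play?}

We answer this question under the following conditions.

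\begin{assumption}\label{as:A}
Problem \eqref{eq:prob} and a smooth embedded submanifold $\Gamma\subset\R^p$ satisfy:
\begin{itemize}
\item[(a)] (\textbf{Smoothness}) Each $f_\xi$ is $C^4$, and its derivatives of orders one to four are bounded on compact sets, uniformly in $\xi$.
\item[(b)] (\textbf{Manifold of minimizers}) For $y\in\Gamma$, we have $\nabla f(y)=0$, and $H(y):=\nabla^2f(y)$ is positive semidefinite with kernel equal to the tangent space $T_y\Gamma$.
\item[(c)] (\textbf{Normal noise}) For $y\in\Gamma$ and all $\xi$, we have $P(y)\nabla f_\xi(y)=0$, where $P(y)$ is the orthogonal projector onto $T_y\Gamma$.
\end{itemize}
\end{assumption}

We write $Q:=I-P$ and $\Sigma(y):=\E_\xi[\nabla f_\xi(y)\nabla f_\xi(y)^\top]$.
Condition (c) says that each $f_\xi$ is locally constant on $\Gamma$.
It holds when $\Gamma$ is an orbit of a symmetry shared by all $f_\xi$, as in factorized models.
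All three conditions hold for regression with \textit{label noise}:
\begin{equation}\label{eq:label}
f_\xi(x):=\tfrac12(h_i(x)-\delta)^2,\qquad \Gamma:=\{x: h(x)=0,\ \operatorname{rank}h'(x)=n\}.
\end{equation}
Here $h:\R^p\to\R^n$ is a smooth vector of residuals and $\xi=(i,\delta)$, where $i$ is uniform and $\delta$ is independent of $i$, bounded, and centered with variance $\sigma^2>0$.
In this case $H=\frac1nh'^\top h'$ and $\Sigma=\sigma^2H$ on $\Gamma$.

\section{Hybrid Variance-Reduced Algorithm on a Manifold of Minimizers}
We recall the algorithm and state its limiting dynamics, and then give the proofs.

\subsection{Main results: Algorithm and its limiting dynamics}
Algorithm~\ref{alg:A} covers both estimators compared in \cite{LNT}.

\begin{algorithm}[ht!]
\caption{(\textbf{Hybrid Variance-Reduced Gradient Algorithm})}\label{alg:A}
\begin{algorithmic}[1]
\State\textbf{Initialization:} Take $x_0\in\Gamma$, $\eta>0$, $\beta\in(0,1)$, and $\tilde b\ge\eta/\beta^2$.
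\State\hspace{2ex}Let $v_0$ be the average of $\tilde b$ independent stochastic gradients at $x_0$.
\State\textbf{For $t:=0,1,\dots$ do}
\State\hspace{2ex}Set $x_{t+1}:=x_t-\eta v_t$.
\State\hspace{2ex}Draw a fresh pair $(\xi,\zeta)$ from a fixed coupling of two copies of the sampling law.
\State\hspace{2ex}Set $v_{t+1}:=(1-\beta)\left[v_t+\nabla f_\xi(x_{t+1})-\nabla f_\xi(x_t)\right]+\beta\nabla f_\zeta(x_{t+1})$.
\State\textbf{EndFor}
\end{algorithmic}
\end{algorithm}

The choice $\zeta=\xi$ gives the estimator of \cite{CO} and the recursion of \cite{LNT}.
An independent $\zeta$ gives the hybrid SARAH estimator of \cite{TPPN}.
Our initial batch is larger than that of \cite{LNT}, but $\eta/\beta^2=\Oc(1/(\eta\beta))$ when $\beta\gtrsim\eta^2$, so it changes the total cost by at most a constant factor.

For $\lambda\ge0$ and $y\in\Gamma$, let $G_\lambda(y)$ be the inverse of $H(y)+\lambda I$ on the normal space, extended by zero on the tangent space.
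Let $\Psi_\lambda=Q\Psi_\lambda Q$ and $\bar\Psi=Q\bar\Psi Q$ be the unique solutions of
\begin{equation}\label{eq:Psi}
H\Psi_\lambda+\Psi_\lambda H=\tfrac12(G_\lambda\Sigma+\Sigma G_\lambda),\qquad H\bar\Psi+\bar\Psi H=\Sigma.
\end{equation}
With $(\nabla^3f[\Psi])_k:=\sum_{i,j}\partial_{ijk}f\,\Psi_{ij}$, we define
\begin{equation}\label{eq:V}
V_\lambda:=-\tfrac12P\,\nabla^3f[\Psi_\lambda],\qquad R_\lambda:=\textstyle\sum_i\log(\lambda+\mu_i),
\end{equation}
where the $\mu_i$ are the nonzero eigenvalues of $H$.
We denote the Riemannian gradient on $\Gamma$ by $\nabla_\Gamma$.

\begin{theorem}\label{th:flow}
Under Assumption~\ref{as:A}, fix $\Lambda,S>0$ and a compact set $\Kc\subset\Gamma$.
There is a constant $C$ with the following property.
Suppose that $\lambda:=\beta/\eta\le\Lambda$ and that the solution of
\[
\dot z=V_\lambda(z),\qquad z(0)=x_0,
\]
stays in $\Kc$ on $[0,S]$.
Then, with $T:=\lfloor S/(\eta\beta)\rfloor$, Algorithm~\ref{alg:A} satisfies
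\begin{equation}\label{eq:main}
\E\Big[\min\Big\{1,\ \max_{t\le T}\nm{x_t-z(\eta\beta t)}\Big\}\Big]\le C\Big(\frac{\eta}{\sqrt\beta}+\sqrt{\beta\log(1/\beta)}\Big).
\end{equation}
If $\Sigma=\sigma^2H$ on $\Gamma$, as in \eqref{eq:label}, then $V_\lambda=-\frac{\sigma^2}4\nabla_\Gamma R_\lambda$.
\end{theorem}

The closest earlier results concern SGD.
Under label noise and small steps, SGD decreases $\tr H$ \cite{Blanc,Damian}.
Li, Wang, and Arora \cite{LWA} obtained its limiting dynamics from Katzenberger's theorem \cite{Katz}: under (c), the drift per iteration is $-\frac{\eta^2}2P\nabla^3f[\bar\Psi]$.
Heavy-ball momentum leaves the regularizer unchanged in the regimes treated in \cite{Cowsik,Wang}.
A log-determinant does occur in \cite{LWA}, but for isotropic noise, together with a Brownian motion on $\Gamma$.

Since $\lambda\Psi_\lambda\to\bar\Psi$, our drift $\eta\beta V_\lambda$ matches that of SGD as $\lambda\to\infty$.
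Variance reduction works at the opposite end, $\lambda\to0$, where there are two fast time scales, $1/\eta$ and $1/\beta$.
The iterate then relaxes much faster than the error of the estimator changes.
Its offset from $\Gamma$ has covariance $\beta\Psi_0=\frac\beta2G_0\Sigma G_0$, a shape known from the strongly convex case \cite{ROOT}.
Under label noise this is proportional to the inverse Hessian $G_0$, which produces the logarithm.

Any choice $\beta=KL^2\eta^2$ with fixed $K\ge4$ retains the $\Oc(\varepsilon^{-3})$ complexity of \cite{LNT}, and \eqref{eq:main} is then $\Oc(K^{-1/2})+o(1)$.
The next theorem shows that this residual error is really present.

\begin{theorem}\label{th:sde}
Under Assumption~\ref{as:A}, let $\Gamma$ be an affine subspace, and let $\eta\to0$ with $\eta^2/\beta\to\theta\in(0,\infty)$.
Suppose that the solution of
\begin{equation}\label{eq:sde}
dz=V_0(z)\,ds+\sqrt\theta\,D(z)^{1/2}dW_s,\quad z(0)=x_0,\qquad D:=\E_\xi\big[P\,\nabla^2f_\xi\,\bar\Psi\,\nabla^2f_\xi\,P\big],
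\end{equation}
does not explode.
Then $s\mapsto x_{\lfloor s/(\eta\beta)\rfloor}$ converges in law to $z$ on every bounded interval.
\end{theorem}

No sampled gradient has a tangential component on $\Gamma$, so the Brownian term comes entirely from the SARAH difference.
For example, take $n=1$ and $h(a,b)=b\,\varphi(a)$ in \eqref{eq:label}, with $\varphi(a)=2+\sin a$.
Then \eqref{eq:sde} reads $dz=-\frac{\sigma^2\varphi'}{2\varphi}\,ds+\sigma^2\sqrt{\theta/2}\,|\varphi'|\,dW_s$, which is not deterministic if $\varphi'(z(0))\ne0$.

Replacing the trace by the determinant changes which solutions are found.
Consider the quadratic parametrization of \cite{HaoChen}, namely $h(x)=A(x\odot x)-c$, where $A\in\R^{n\times p}$ has columns $A_j$ and $p>n$.
On $\Gamma$, $\tr H=\frac4n\sum_j\nm{A_j}^2x_j^2$ is a weighted $\ell_1$ norm of $x\odot x$.
In contrast, $R_0$ equals $\log\det(A\operatorname{diag}(x\odot x)A^\top)$ up to a constant, which is the concave term of sparse Bayesian learning \cite{Wipf}.

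\begin{corollary}\label{co:sparse}
In this model, suppose that any $n$ columns of $A$ are linearly independent.
Let $x^\star$ solve $h(x^\star)=0$ and have fewer than $n$ nonzero entries.
Then $x^\star$ has a neighborhood $\mathcal N$ such that, for every $x_0\in\Gamma\cap\mathcal N$ and $\varepsilon>0$, there is an $S$ with
\[
\mathbb P\big(\nm{x_{\lfloor S/(\eta\beta)\rfloor}-x^\star}\le\varepsilon\big)\to1\qquad\text{as }\beta/\eta\to0\text{ and }\eta^2/\beta\to0.
\]
If $x^\star$ does not minimize $\sum_j\nm{A_j}^2x_j^2$ on $\{h=0\}$, then $\Gamma\cap\mathcal N$ contains points from which the gradient flow of $\tr H$ stays bounded away from $x^\star$.
\end{corollary}

For instance, let $A=\left(\begin{smallmatrix}2&1&0\\2&0&1\end{smallmatrix}\right)$ and $c=(2,2)^\top$.
The solutions are $x\odot x=(u,2-2u,2-2u)$ with $u\in[0,1]$.
The trace is proportional to $1+u$, and the determinant to $(1-u)(1+3u)$.
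From any $u\in(\frac13,1)$, the trace flow goes to the denser endpoint $u=0$, while the log-determinant flow goes to the sparsest solution $u=1$.

\subsection{Convergence Analysis}
Put $\gamma:=\eta/\sqrt\beta$ and $\nu:=\beta/\sqrt\eta$.
Throughout, $\beta\le\Lambda\eta$, $\gamma$ is bounded, and $\eta$ is small.
Constants $C$ do not depend on $\eta$, $\beta$, or $t$.
We repeatedly use
\[
\sqrt\beta\le C\sqrt\eta,\quad \nu\le C\sqrt\beta,\quad \sqrt{\eta\beta}=\gamma\nu,\quad \eta\sqrt\beta=\gamma\beta,\quad \eta\le\Lambda\gamma^2,\quad T\le C\eta^{-3}.
\]
Let $\pi$ be the nearest-point projection onto $\Gamma$.
By (b), we can fix $r>0$ such that $\pi$ is smooth near $U:=\{x:\dist(x,\Kc)\le2r\}$ and
\begin{equation}\label{eq:eb}
\nm{x-\pi(x)}\le C\nm{Q(\pi(x))\nabla f(x)},\qquad x\in U.
\end{equation}
We extend $P$ off $\Gamma$ as $P\circ\pi$.
The functions in \eqref{eq:Psi} and \eqref{eq:V} are Lipschitz on the compact set $\pi(U)$, uniformly in $\lambda\le\Lambda$.
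Define
\[
y_t:=\pi(x_t),\qquad d_t:=x_t-y_t,\qquad e_t:=v_t-\nabla f(x_t),\qquad \omega_t:=P_te_t.
\]
A subscript $t$ on $P,Q,H$ means evaluation at $y_t$, and $\Delta Z_t:=Z_{t+1}-Z_t$.
Let $\Fc_t$ be generated by the samples used in $v_0,\dots,v_t$, and let $\E_t:=\E[\,\cdot\mid\Fc_t]$.
Note that $x_{t+1}$, $y_{t+1}$, and $d_{t+1}$ are $\Fc_t$-measurable.

With $n_\xi:=\nabla f_\xi-\nabla f$ and $B_\xi:=\nabla^2f_\xi-\nabla^2f$, Algorithm~\ref{alg:A} gives
\begin{align}
e_{t+1}&=(1-\beta)e_t+k_t, & k_t&:=\beta n_\zeta(x_{t+1})+(1-\beta)[n_\xi(x_{t+1})-n_\xi(x_t)],\label{eq:e}\\
\omega_{t+1}&=(1-\beta)[\omega_t+(\Delta P_t)e_t]+m_t, & m_t&:=P_{t+1}k_t,\label{eq:om}
\end{align}
where $\E_tk_t=\E_tm_t=0$.
Let $\tau$ be the first $t$ for which
\[
t=T,\quad\text{or}\quad\dist(x_t,\Kc)>r,\quad\text{or}\quad\nm{e_t}>\eta^{-1/4}\sqrt\beta,\quad\text{or}\quad\nm{v_t}>\eta^{-1/4}\nu.
\]
For $t<\tau$, this definition and \eqref{eq:eb} imply
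\begin{equation}\label{eq:crude}
\nm{\Delta x_t}\le\beta,\qquad\nm{k_t}\le C\beta,\qquad\nm{d_t}+\nm{v_t}\le C\eta^{1/4}.
\end{equation}
In particular, $x_t\in U$ for $t\le\tau$.
Since $\pi$ is constant on normal fibers, $\pi'(x_t)=\pi'(x_t)P_t$, and also $\nm{\pi'(x_t)-P_t}\le C\nm{d_t}$.
Taylor's formula, $PH=0$, and (c) now give, for $t<\tau$,
\begin{align}
\nm{k_t-\beta\nabla f_\zeta(y_t)-B_\xi(y_t)\Delta x_t}+\nm{m_t-P_tB_\xi(y_t)\Delta x_t}&\le C\beta(\nm{d_t}+\beta),\label{eq:Tk}\\
\nm{\Delta v_t+\eta H_tv_t+\beta e_t-k_t}&\le C\eta\nm{v_t}(\nm{d_t}+\beta),\label{eq:Tv}\\
\nm{\Delta y_t+\eta P_tv_t}&\le C(\eta\nm{d_t}\nm{P_tv_t}+\nm{\Delta x_t}^2),\label{eq:Ty}\\
\nm{P_tv_t-\omega_t-\tfrac12P_t\nabla^3f(y_t)[d_td_t^\top]}&\le C\nm{d_t}^3.\label{eq:Tw}
\end{align}
The last bound also holds at $t=\tau$.

The first lemma determines the size of each variable.
Set $\hat e_t:=e_t/\sqrt\beta$, $\hat\omega_t:=\omega_t/\sqrt{\eta\beta}$, and
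\[
a_t:=1+\nm{\hat e_t}+\frac{\nm{d_t}}{\sqrt\beta}+\frac{\nm{Q_tv_t}}{\nu},\qquad \Xi_t:=\exp(\nm{\hat e_t})+a_t^2+\nm{\hat\omega_t}.
\]
We write $\nm{\cdot}_j$ for the $L^j$ norm and $\nm{\cdot}_{j|t}$ for its conditional version given $\Fc_t$.

\begin{lemma}\label{le:size}
For all $j\ge2$, we have $\nm{a_t\one_{t\le\tau}}_j\le C\sqrt j$.
For every $q\ge16$, there is a $\gamma_0>0$ such that $\E[\Xi_t^q\one_{t\le\tau}]\le C_q$ whenever $\gamma\le\gamma_0$ or $\Gamma$ is affine.
\end{lemma}

\begin{proof}
The vector $e_0=v_0$ is an average of at least $\nu^{-2}$ independent bounded centered vectors, so it is sub-Gaussian at scale $\nu$.
Define $\chi_0:=v_0$ and $\chi_{t+1}:=(1-\eta)\chi_t+k_t\one_{t<\tau}$.
Unrolling this recursion and \eqref{eq:e}, and applying the Azuma--Hoeffding inequality with \eqref{eq:crude}, we get
\[
\nm{\hat e_t\one_{t\le\tau}}_j\le C\sqrt j,\qquad\nm{\chi_t}_j\le C\sqrt j\,\nu.
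\]
Let $g_t:=v_t-\chi_t$, so that $g_0=0$.
Let $\mu>0$ be a lower bound for the nonzero eigenvalues of $H$ on $\pi(U)$.
For $t<\tau$, we have $\nm{\Delta Q_t}\le C\eta\nm{v_t}$, $\nm{v_t}(\nm{d_t}+\nm{v_t}+\beta)\le C\nu$, and $\beta\nm{e_t}\le C\eta\nu\nm{\hat e_t}$.
Hence \eqref{eq:Tv} yields
\[
\nm{Q_{t+1}g_{t+1}}\le(1-\mu\eta)\nm{Q_tg_t}+C\eta\big(\nm{\chi_t}+\nu\nm{\hat e_t}+\nu\big).
\]
By Minkowski's inequality, $\nm{Q_tv_t\one_{t\le\tau}}_j\le C\sqrt j\,\nu$.
Since $\nm{d_t}\le C(\nm{Q_tv_t}+\nm{e_t})$ by \eqref{eq:eb}, the first claim follows.

It remains to bound $\hat\omega_t$.
By \eqref{eq:Ty} and \eqref{eq:Tw},
\begin{equation}\label{eq:Pv}
\nm{P_tv_t}\le\nm{\omega_t}+C\beta a_t^2,\qquad\nm{\Delta y_t}\le C\eta(\nm{\omega_t}+\beta a_t^2).
\end{equation}
If $\Gamma$ is affine, then $\Delta P_t=0$, and $PB_\xi P=0$ on $\Gamma$ by (c).
Put $\bar\gamma:=0$ in that case and $\bar\gamma:=\gamma$ otherwise.
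Then \eqref{eq:Tk} and \eqref{eq:Pv} give
\[
\frac{\nm{(\Delta P_t)e_t}}{\sqrt{\eta\beta}}\le C\beta\big(\bar\gamma\nm{\hat e_t}\nm{\hat\omega_t}+a_t^3\big),\qquad
\frac{\nm{m_t}}{\sqrt{\eta\beta}}\le C\sqrt\beta\big(\bar\gamma\nm{\hat\omega_t}+a_t^2\big).
\]
For a fixed vector $w$ and a centered random vector $X$, we have $\nm{w+X}_j^2\le\nm w^2+(j-1)\nm X_j^2$.
Indeed, $s\mapsto\nm{w+sX}_j^2$ has derivative zero at $0$ and, by H\"older's inequality, second derivative at most $2(j-1)\nm X_j^2$.
We apply this to \eqref{eq:om}, together with $\nm{(1-\beta)w+w'}^2\le(1-\beta)\nm w^2+\nm{w'}^2/\beta$, and obtain
\[
\nm{\hat\omega_{t+1}}_{2q|t}^2\le\big[1-\beta+C_q\beta\bar\gamma^2(1+\nm{\hat e_t}^2)\big]\nm{\hat\omega_t}^2+C_q\beta a_t^6.
\]
For sufficiently small $c_0=c_0(q)>0$, Hoeffding's lemma and \eqref{eq:e} give
\[
\big\Vert\exp(c_0\nm{\hat e_{t+1}}^2)\big\Vert_{q|t}\le\exp\big(c_0(1-\beta)\nm{\hat e_t}^2+\beta/4\big).
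\]
Choose $\gamma_0$ with $C_q\gamma_0^2\le\min\{c_0,\frac14\}$, and set $\Phi_t:=\nm{\hat\omega_t}^2\exp(c_0\nm{\hat e_t}^2)$.
Multiplying the last two bounds and using H\"older's inequality, we find for $t<\tau$ that
\[
\nm{\Phi_{t+1}}_{q/2|t}\le e^{-\beta/2}\Phi_t+C_q\beta a_t^6\exp(c_0\nm{\hat e_t}^2).
\]
For $c_0$ small, the first claim bounds the last term by $C_q\beta$ in $L^{q/2}$ on $\{t<\tau\}$.
Since $\Phi_0=0$ by (c), Minkowski's inequality gives $\nm{\Phi_t\one_{t\le\tau}}_{q/2}\le C_q$, which proves the second claim.
\end{proof}

From now on, $\Oc(\kappa)$ denotes an $\Fc_{t+1}$-measurable term bounded for $t<\tau$ by $C\kappa$ times a fixed power of $\Xi_t$.
We write $\Mc(\kappa)$ for such a term with conditional mean zero.
Only finitely many powers occur below.
We fix $q\ge16$ larger than twice each of them, and assume that Lemma~\ref{le:size} applies.
We drop the index $t$ when it is clear.

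In this notation, $e,d=\Oc(\sqrt\beta)$, $\omega,Pv=\Oc(\sqrt{\eta\beta})$, $v=\Oc(\nu)$, and $\Delta x=\Oc(\beta\sqrt\eta)$.
Therefore \eqref{eq:Tk}--\eqref{eq:Tw} and $\Delta d=-\eta v-\Delta y$ give
\begin{align}
\Delta y&=-\eta\omega-\tfrac\eta2P\nabla^3f[dd^\top]+\Oc(\eta\beta\sqrt\eta)=\Oc(\eta\sqrt{\eta\beta}),\label{eq:y}\\
\Delta d&=-\eta(Hd+e)+\Oc(\eta\sqrt{\eta\beta}),\label{eq:d}\\
k&=\beta\nabla f_\zeta(y)+\Oc(\beta\sqrt\eta),\qquad m=PB_\xi\Delta x+\Oc(\beta^{3/2})=\Mc(\beta\sqrt\eta).\label{eq:km}
\end{align}
For a sequence $X$, let $\cum X:=\E\max_{t\le\tau}\nm{\sum_{i<t}X_i}$.
Then
\begin{equation}\label{eq:rules}
\cum{\Oc(\kappa)}\le\frac{C\kappa}{\eta\beta},\qquad
\cum{\Mc(\kappa)}\le\frac{C\kappa}{\sqrt{\eta\beta}},\qquad
\cum{\Delta Z}\le\frac{C\kappa}{\sqrt\eta}\ \text{ if }\nm{Z_t}\le\kappa\,\Xi_t^2\text{ for }t\le\tau.
\end{equation}
These follow, in order, from the triangle inequality, Doob's inequality, and the bound $\E\max_{t\le\tau}\Xi_t^2\le C(T+1)^{2/q}\le C\eta^{-1/2}$.

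Next, we average the quadratic term of \eqref{eq:y}.
Let $\nm\phi_{\rm BL}$ be the sum of the supremum norm and the Lipschitz constant of a function $\phi$ on $\pi(U)$.
We write $X\approx X'$ if $\cum{\eta\phi(y)(X-X')}\le C\nm\phi_{\rm BL}\sqrt\eta$ for every scalar $\phi$.
This relation is preserved by linear maps with Lipschitz dependence on $y$.

\begin{lemma}\label{le:avg}
We have $dd^\top\approx\beta\Psi_\lambda$.
If $\Gamma$ is affine and $\beta\le C\eta^2$, then also $\frac\eta\beta Qvv^\top Q\approx\beta\bar\Psi$.
\end{lemma}

\begin{proof}
Call a term \textit{small} if it has the form $\Mc(\sqrt\beta)+\Oc(\beta\sqrt\eta)$.
By \eqref{eq:rules}, small terms are $\approx0$.
From \eqref{eq:km} we get $\E_t[kk^\top]=\beta^2\Sigma+\Oc(\beta^2\sqrt\eta)$.
Together with \eqref{eq:e} and \eqref{eq:d}, this shows that, up to small terms,
\begin{align*}
\Delta(ee^\top/\beta)&=-2ee^\top+\beta\Sigma,\\
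\Delta(de^\top/\eta)&=-(H+\lambda I)de^\top-ee^\top,\\
\Delta(dd^\top/\eta)&=-Hdd^\top-dd^\top H-de^\top-ed^\top.
\end{align*}
Each left side is $\Delta Z$ with $\nm{Z_t}\le C\Xi_t^2$ and $Z_{t+1}=\Oc(1)$.
Moreover,
\[
\phi(y)\Delta Z=\Delta(\phi(y)Z)-(\Delta\phi(y))Z_{t+1}.
\]
By \eqref{eq:y}, the last term is $\nm\phi_{\rm BL}\,\Oc(\gamma\beta\sqrt\eta)$.
So \eqref{eq:rules} gives $\Delta Z\approx0$.

The first identity now yields $ee^\top\approx\frac\beta2\Sigma$.
Since $d=Qd$, the second yields $de^\top\approx-\frac\beta2G_\lambda\Sigma$.
The third and \eqref{eq:Psi} then yield $dd^\top\approx\beta\Psi_\lambda$.

If $Q$ is constant and $\beta\le C\eta^2$, then \eqref{eq:Tv} shows that $w:=Qv$ satisfies $\Delta w=-\eta Hw+Qk+\Oc(\eta\nu\sqrt\eta)$.
As $\eta\nu^2=\beta^2$, we get
\[
\Delta(ww^\top/\beta)=-\tfrac\eta\beta(Hww^\top+ww^\top H)+\beta\Sigma
\]
up to small terms, and we conclude in the same way.
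\end{proof}

The term $\eta\omega$ in \eqref{eq:y} is the main difficulty.
It exceeds the drift by a factor $\lambda^{-1/2}$, and the curvature of $\Gamma$ couples it to the normal error.
We remove it with a corrector, following the martingale method of \cite{PSV}.

\begin{lemma}\label{le:tan}
If $\gamma_0$ is small enough and $\gamma\le\gamma_0$, then $\cum{\eta\omega}\le C\gamma$.
\end{lemma}

\begin{proof}
For $u\in\R^p$, define the matrix $\Pi(y,u)$ by $\Pi(y,u)w:=(P'(y)[w])u$.
It is linear in $u$.
Since $\Delta y=-\eta\omega+\Oc(\eta\beta)$, equation \eqref{eq:om} becomes
\begin{equation}\label{eq:om2}
\Delta\omega=-\beta\omega-\gamma\beta\,\Pi(y,\hat e)\omega+m+\Oc(\gamma\beta^2).
\end{equation}
Let $K_i(y):=\E[(\nabla f_\zeta(y))_i\,P(y)B_\xi(y)]$.
For a matrix function $J(y,u)$, with $\partial_i:=\partial/\partial u_i$, put
\[
\Lc J:=-\textstyle\sum_iu_i\partial_iJ+\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_jJ,\qquad\tilde J:=\sum_i(\partial_iJ)K_i.
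\]
We first construct a solution of
\begin{equation}\label{eq:cell}
\Lc J-J-\gamma J\Pi-\gamma\tilde J=\Pi.
\end{equation}
Consider the Banach space of series $J=\sum_\alpha J_\alpha(y)u^\alpha/\alpha!$ with norm $\sup_\alpha\rho^{-|\alpha|}\nm{J_\alpha}_{\rm BL}$.
Let $\mathcal R$ divide each $J_\alpha$ by $1+|\alpha|$.
Then \eqref{eq:cell} is the fixed-point equation
\[
J=\mathcal R\big[\tfrac12\textstyle\sum_{i,j}\Sigma_{ij}\partial_i\partial_jJ-\gamma J\Pi-\gamma\tilde J-\Pi\big].
\]
The operators $\partial_i$ and $J\mapsto\mathcal R(u_iJ)$ have norms at most $\rho$ and $1/\rho$.
The right side therefore has Lipschitz constant at most $C(\rho^2+\gamma/\rho+\gamma\rho)$.
We choose first $\rho\le p^{-1/2}$ and then $\gamma_0$ so that this is at most $\frac12$.
The resulting solution $J$, its $u$-derivatives up to order three, and their Lipschitz constants in $y$ are bounded by $C\exp(\nm u)$.

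We now evaluate $J$, $\tilde J$, and $\Pi$ at $(y_t,\hat e_t)$.
We have $\Delta\hat e=-\beta\hat e+k/\sqrt\beta$, $\nm{\Delta\hat e}\le C\sqrt\beta$, and $\Delta y=\Oc(\beta\sqrt\eta)$.
Taylor's formula and \eqref{eq:km} give
\begin{equation}\label{eq:J}
\E_t\Delta J=\beta\Lc J+\Oc(\beta\sqrt\eta),\qquad
\Delta J=\sqrt\beta\textstyle\sum_i(\nabla f_\zeta(y))_i\,\partial_iJ+\Oc(\sqrt{\eta\beta}),
\end{equation}
and similarly $\Delta\tilde J=\Oc(\beta)+\Mc(\sqrt\beta)$.

Write $\equiv$ for equality up to $\Oc(\beta^2)+\Mc(\beta\sqrt\eta)$, and recall that $\eta\beta^{3/2}=\gamma\beta^2$.
By \eqref{eq:J} and \eqref{eq:om2},
\[
(\Delta J)\omega\equiv\beta(\Lc J)\omega,\qquad J\Delta\omega\equiv-\beta J\omega-\gamma\beta J\Pi\omega.
\]
For the cross term, we use $\Delta\omega=PB_\xi\Delta x+\Oc(\beta^{3/2})$ and $\Delta x=\Delta d-\eta\omega+\Oc(\eta\beta)$ to get
\[
\Delta J\,\Delta\omega\equiv\sqrt\beta\,\tilde J\Delta x\equiv\sqrt\beta\,\tilde J\Delta d-\gamma\beta\tilde J\omega\equiv\Delta(\sqrt\beta\,\tilde Jd)-\gamma\beta\tilde J\omega.
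\]
The last step holds because $d_{t+1}$ is $\Fc_t$-measurable, so that $\sqrt\beta(\Delta\tilde J)d_{t+1}=\Oc(\beta^2)+\Mc(\beta^{3/2})$.
Adding the three relations and using \eqref{eq:cell}, we obtain $\Delta(J\omega-\sqrt\beta\,\tilde Jd)\equiv\beta\Pi\omega$.

By \eqref{eq:om2}, the vector $Z:=\omega+\gamma(J\omega-\sqrt\beta\,\tilde Jd)$ thus satisfies
\[
\Delta Z=-\beta\omega+\Oc(\gamma\beta^2)+\Mc(\beta\sqrt\eta),\qquad\nm{Z_t}\le C\sqrt{\eta\beta}\,\Xi_t^2.
\]
Finally, \eqref{eq:rules} gives $\cum{\eta\omega}\le C\frac\eta\beta\big(\sqrt\beta+\gamma\frac\beta\eta+\sqrt\beta\big)\le C\gamma$.
\end{proof}

We can now prove the three main results.

\begin{proof}[\textbf{The proof of Theorem~\ref{th:flow}}]
If $\gamma>\gamma_0$, then \eqref{eq:main} holds with $C=1/\gamma_0$.
So let $\gamma\le\gamma_0$.
Since $\eta\le\Lambda\gamma_0^2$, decreasing $\gamma_0$ also makes $\eta$ as small as required above.
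Equation \eqref{eq:y} and Lemmas~\ref{le:avg} and~\ref{le:tan} give
\[
\cum{\Delta y-\eta\beta V_\lambda(y)}\le C(\gamma+\sqrt\eta)\le C\gamma.
\]
The points $z_t:=z(\eta\beta t)$ satisfy $\nm{\Delta z_t-\eta\beta V_\lambda(z_t)}\le C\eta^2\beta^2$.
The discrete Gr\"onwall inequality then yields $\E\max_{t\le\tau}\nm{y_t-z_t}\le C\gamma$.
Lemma~\ref{le:size} with $j=2+\log(T+1)$ yields $\E\max_{t\le\tau}\nm{d_t}\le C\sqrt{\beta\log(1/\beta)}$.
Hence $\E\max_{t\le\tau}\nm{x_t-z_t}$ is bounded by the right side of \eqref{eq:main}.

It remains to bound $\mathbb P(\tau<T)$.
We have $\nm{\hat e_t}+\nm{v_t}/\nu\le C\Xi_t$ for $t\le\tau$.
So $\tau<T$ implies either $\nm{x_\tau-z_\tau}>r$ or $C\Xi_\tau>\eta^{-1/4}$.
Markov's inequality bounds the probability of the first event by a multiple of the right side of \eqref{eq:main}.
The second has probability at most $C(T+1)\eta^{q/4}\le C\eta\le C\gamma$.
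This proves \eqref{eq:main}.

If $\Sigma=\sigma^2H$, then $\Psi_\lambda=\frac{\sigma^2}2G_\lambda$ solves \eqref{eq:Psi}.
Since $H$ has constant rank on $\Gamma$, the derivative of $R_\lambda$ along a tangent vector $w$ is $\tr(G_\lambda H'[w])=\langle\nabla^3f[G_\lambda],w\rangle$.
Therefore $V_\lambda=-\frac{\sigma^2}4\nabla_\Gamma R_\lambda$.
\end{proof}

\begin{proof}[\textbf{The proof of Theorem~\ref{th:sde}}]
The matrix function $D$ is $C^2$ and positive semidefinite, so $D^{1/2}$ is locally Lipschitz and \eqref{eq:sde} is well posed.
Fix $S$, and let $\Kc$ be a closed ball in $\Gamma$ around $x_0$.
As $\Gamma$ is affine, Lemmas~\ref{le:size} and~\ref{le:avg} apply for any $\theta$.

Put $Y_t:=y_t-\frac\eta\beta\omega_t\in\Gamma$.
Then $\nm{Y_t-x_t}\le C\sqrt\eta\,\Xi_t$, so $\E\max_{t\le\tau}\nm{Y_t-x_t}\to0$.
Here $\Delta y=-\eta Pv$ and $\Delta\omega=-\beta\omega+m$ hold exactly, and hence
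\[
\Delta Y=-\eta P\nabla f(x)-\tfrac\eta\beta m.
\]
Both terms are at most $C\eta$ in norm for $t<\tau$.
We have $P\nabla f(x)=\frac12P\nabla^3f[dd^\top]+\Oc(\beta^{3/2})$ and $\lambda\to0$.
Lemma~\ref{le:avg} therefore gives $\cum{\eta P\nabla f(x)+\eta\beta V_0(y)}\to0$.

Since $PB_\xi P=0$ and $PH=0$, equation \eqref{eq:km} reads $\frac\eta\beta m=-\gamma^2P\nabla^2f_\xi(y)Qv+\Oc(\eta\sqrt\beta)$.
Using $\beta\asymp\eta^2$, we get
\[
\tfrac{\eta^2}{\beta^2}\E_t[mm^\top]=\gamma^2\eta\,\E_\xi\big[P\nabla^2f_\xi\,\big(\tfrac\eta\beta Qvv^\top Q\big)\nabla^2f_\xi P\big]+\Oc(\eta\beta\sqrt\eta).
\]
By Lemma~\ref{le:avg} again, $\cum{\frac{\eta^2}{\beta^2}\E_t[mm^\top]-\theta\eta\beta D(y)}\to0$.

Rescale time by $s=\eta\beta t$, and continue $Y$ after $\tau$ by a solution of \eqref{eq:sde}.
The jumps of the resulting process vanish uniformly.
Its drift and its predictable covariance differ from $\int V_0(Y)\,ds$ and $\int\theta D(Y)\,ds$ by terms that vanish in probability, uniformly in time.
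With well-posedness, these are the hypotheses of the diffusion approximation theorem \cite[Chapter~7, Theorem~4.1]{EK}, so the process converges in law to $z$.

As in the previous proof, the size conditions in the definition of $\tau$ are triggered with probability at most $C\eta$.
It follows that $\limsup\mathbb P(\tau<T)$ is at most the probability that $z$ leaves $\Kc$ by time $S$.
This tends to zero as $\Kc$ grows, which completes the proof.
\end{proof}

\begin{proof}[\textbf{The proof of Corollary~\ref{co:sparse}}]
Write $w:=x\odot x$, $w^\star:=x^\star\odot x^\star$, and $M(x):=A\operatorname{diag}(w)A^\top$.
Let $\mathcal I$ be the support of $x^\star$, and let $\mathcal B$ be a small closed ball around $x^\star$.
If $x\in\mathcal B$ satisfies $h(x)=0$ and $\det M(x)=0$, then its support contains $\mathcal I$ and has fewer than $n$ elements.
Since $A(w-w^\star)=0$, independence of the columns forces $x=x^\star$.
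Thus all other zeros of $h$ in $\mathcal B$ belong to $\Gamma$.

For $x\in\Gamma\cap\mathcal B$, the line $w+s(w-w^\star)$ lifts, for small $|s|$, to a smooth curve in $\Gamma$ through $x$.
Its velocity has coordinates $(w_j-w_j^\star)/(2x_j)$ on the support of $x$ and zero elsewhere, so its norm is at most $1$ if $\mathcal B$ is small.
Since $w_jA_j^\top M^{-1}A_j\le1$, the derivative of $R_0$ along this curve is
\[
n-\sum_{j\in\mathcal I}w_j^\star A_j^\top M^{-1}A_j\ \ge\ n-\sum_{j\in\mathcal I}\frac{w_j^\star}{w_j}\ \ge\ \frac12.
\]
Hence $\nm{\nabla_\Gamma R_0}\ge\frac12$ on $\Gamma\cap\mathcal B$.

Let $\mathcal N$ consist of the interior points of $\mathcal B$ at which $\det M$ is below its infimum over $\partial\mathcal B\cap\{h=0\}$.
This infimum is positive, so $\mathcal N$ is a neighborhood of $x^\star$.
The flow of $V_0$ decreases $R_0$ and therefore cannot leave $\mathcal N$.
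If $R_0$ stayed bounded below, the trajectory would remain in a compact subset of $\Gamma$ and exist for all times, which contradicts the gradient bound.
So $\det M\to0$, and the trajectory tends to $x^\star$.
Choose $S$ with $\nm{z(S)-x^\star}\le\varepsilon/2$.
Since $V_\lambda\to V_0$ uniformly on compact subsets of $\Gamma$, Theorem~\ref{th:flow} gives the first claim.

For the second claim, move $w^\star$ slightly toward a feasible vector with smaller weighted $\ell_1$ norm.
This gives a point of $\Gamma\cap\mathcal N$ at which $\sum_j\nm{A_j}^2x_j^2$ is smaller than at $x^\star$.
The trace flow does not increase this continuous function, so it stays away from $x^\star$.
\end{proof}

\section{Concluding Remarks and Outlook}
Theorems~\ref{th:flow} and~\ref{th:sde} give a meaning to three combinations of the parameters.
The product $\eta\beta T$ is the time for which the iterates flow along $\Gamma$.
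The ratio $\beta/\eta$ selects the regularizer, between the trace and the log-determinant.
The ratio $\eta^2/\beta$, which \cite{LNT} bounds to ensure convergence, sets the strength of the fluctuations.
Neither limit depends on the coupling of $\xi$ and $\zeta$, so the gradient evaluation saved in \cite{LNT} has no effect on them.

Several questions remain open:
\begin{itemize}
\item For a curved $\Gamma$ and $\eta^2/\beta\to\theta>0$, we bound the deviation from the flow by $\Oc(\sqrt\theta)$, but do not identify the limiting process.
\item We start on $\Gamma$ with an accurate estimator. The initial descent to $\Gamma$, tangential gradient noise, and a nonsmooth term $\psi$ are not treated.
\item Corollary~\ref{co:sparse} is local. It would be useful to know the size of the basin of a sparse solution for random designs.
\end{itemize}

\end{document}
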